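# A Short Proof of the Central Limit Theorem for Local Riemannian SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the central limit theorem of Anonymous (2027) for the fixed-anchor average of Riemannian federated gradient streams with growing communication intervals. The proof applies one first-order Taylor inequality three times: to the squared error, to the error, and at the anchor. It needs no truncated moment estimates, no Burkholder–Rosenthal inequality and no inversion of a chart expansion. All cases of the original theorem are covered, and two of its restrictions disappear: second-order compatibility between retraction and transport, and the extra condition on power schedules under heavy tails. Covariance consistency and Wald coverage are also recovered.

## 1 Introduction

When a subspace or an intrinsic mean is estimated from data on several machines, communication can be saved by taking many gradient steps between synchronizations. Anonymous (2027), henceforth *the source paper*, proves that a fixed-anchor average of the RFedAGS recursion (Huang et al., 2026) is asymptotically normal even when these intervals grow. We reprove that theorem, including the mean-square rate on which it rests.

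In Euclidean space, normality of averaged stochastic approximation goes back to Ruppert (1988) and Polyak & Juditsky (1992). A convenient route, used by Moulines & Bach (2011), solves the recursion for its linear term and sums by parts. Li et al. (2022) treat Local SGD with growing intervals and identify the schedule factor in the covariance. Their mean-square bound has the order of the effective step, which is too coarse for the faster schedules of the source paper.

On manifolds, Tripuraneni et al. (2018) expand a single stream in the chart at the target, assuming a mean-square rate, fourth moments and a second-order retraction. Durmus et al. (2020) analyze biased Riemannian schemes by Taylor-expanding a Lyapunov function. The closest single-stream result is that of Chang, Hu & Liu (2026). They obtain a fixed-anchor limit for $C^2$ retractions, using second moments to control coordinate errors. Their localization is weaker than the one used here, and they work with an auxiliary process whose increments are cut off. Their recursion has no local steps.

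The only proof we know that combines curvature, client drift and growing intervals is that of the source paper, which passes through eleven lemmas and a round-wise representation theorem. It linearizes the error recursion and then squares it. The retraction remainder is already quadratic in the gradient, so its square is quartic, while only $2+\delta$ moments exist. This leads to truncation, a case distinction in $\delta$, and a rate that depends on $\delta$.

Our key step reverses the order: we square first and expand afterwards. The remainder is then only quadratic in the round's averaged gradient. Its expectation retains the variance reduction from within-round averaging, so the refined rate follows from second moments alone. Three further changes shorten the rest of the argument.

| Source paper | This proof |
|---|---|
| Truncated moments of a squared remainder (Lemma E.2) | One expansion of the squared error |
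| Second-order comparison of retraction and transport (condition (G2)) | The differential of the chart is left on the noise |
| Burkholder–Rosenthal for each round, and a separate Lyapunov hypothesis (Lemmas E.5, F.2; condition (28)) | The martingale is indexed by local steps, so Lyapunov's condition is automatic |
| Two mutually inverse anchor expansions, with the CLT bounding a remainder (Section I.1) | One expansion and Jensen's inequality, pathwise |

The individual tools are standard. The drift bound, the induction against a comparison sequence, the endpoint condition and the idea of cancelling linear terms at the anchor are taken from the source paper, although none of its results is invoked. Sections 2 and 3 give the setting and statements, and Appendices A–C contain the entire proof of the main theorem.

## 2 Methodology

### 2.1 The target and the gradient stream

Let $\mathcal M$ be a connected Riemannian manifold of dimension $d$, with retraction $R$ and transport $\mathcal T_x^y$. We write $|\cdot|$ for tangent and operator norms. The target $x_\star$ is a local minimizer of $f=\sum_{k=1}^Kp_kf_k$, where $p_k>0$ and $\sum_kp_k=1$.

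In round $m$, client $k$ starts from $x^k_{m,0}=x_m$ and draws a stochastic gradient $G^k_{m,e}$ at each point $x^k_{m,e}$. For deterministic $E_m$ and $\eta_m$, with $\gamma_m=E_m\eta_m$, the recursion is

$$x^k_{m,e+1}=R_{x^k_{m,e}}(-\eta_mG^k_{m,e}),\qquad 0\le e<E_m, \tag{1}$$

$$U_m=\frac1{E_m}\sum_{e<E_m}\sum_kp_k\,\mathcal T_{x^k_{m,e}}^{x_m}G^k_{m,e},\qquad x_{m+1}=R_{x_m}(-\gamma_mU_m). \tag{2}$$

Errors are measured in the chart $\Delta(x)=R_{x_\star}^{-1}(x)$, whose differential is $J(x):T_x\mathcal M\to T_{x_\star}\mathcal M$. Put $\Delta_m=\Delta(x_m)$, $J_m=J(x_m)$, and

$$\bar\Delta_T=\frac1T\sum_{m=1}^T\Delta_m,\qquad t_T=\sum_{m=1}^TE_m,\qquad s_T=\frac{\sqrt{t_T}}T,\qquad \nu_T=s_T^2\sum_{m=1}^T\frac1{E_m}.$$

### 2.2 Geometric averages

Fix $b\ge1$ and let $n_T=T-b+1$. The fixed-anchor average, with anchor $a=x_b$, is

$$\widehat x_T=R_a(\bar v_T),\qquad \bar v_T=\frac1{n_T}\sum_{m=b}^Tv_m,\qquad v_m=R_a^{-1}(x_m). \tag{3}$$

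The recursive average of Tripuraneni et al. (2018) is

$$\widetilde x_b=x_b,\qquad \widetilde x_m=R_{\widetilde x_{m-1}}\big(n_m^{-1}R^{-1}_{\widetilde x_{m-1}}(x_m)\big),\quad m>b. \tag{4}$$

### 2.3 Covariance messages

For inference, client $k$ also sends a fresh gradient $g_m^k$ and a Hessian estimate $H_m^k$ at $x_m$. Let $Z_m=\sum_kp_kg_m^k$, and let $y_T$ be either average. Define $\widehat H_T$ and $\widehat S_T$ as

$$\frac1{n_T}\sum_{m=b}^T\mathcal T_{x_m}^{y_T}\,W_m\,\mathcal T_{y_T}^{x_m}, \tag{5}$$

with $W_m=\sum_kp_kH_m^k$ and $W_m=Z_m\otimes Z_m$, respectively. The sandwich estimator is $\widehat\Sigma_T=\widehat\nu_T\widehat H_T^{-1}\widehat S_T\widehat H_T^{-1}$, where $\widehat\nu_T=t_Tn_T^{-2}\sum_{m=b}^TE_m^{-1}$.

## 3 Theoretical Results

Smoothness on a compact set means smoothness on an open neighborhood of it. As in the source paper, a finite initial segment may be discarded and the rounds relabeled.

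**Assumption 1** (Geometry and localization). The retraction is $C^2$ near the zero section. There is a compact neighborhood $\mathcal U$ of $x_\star$ on which the local inverses $R_x^{-1}$, $x\in\mathcal U$, are charts with $R_x^{-1}(x)=0$, and $R_x^{-1}(y)$ is jointly $C^2$. On $\mathcal U\times\mathcal U$, the transports form a $C^1$ family of linear isometries with $\mathcal T_x^x=\mathrm{Id}$ and $\mathcal T_y^x=(\mathcal T_x^y)^{-1}$. All server points, client points and reported averages lie in $\mathcal U$.

**Assumption 2** (Objective and basin). Each $f_k$ is $C^2$ on $\mathcal U$, $\nabla f(x_\star)=0$, and $H=\nabla^2f(x_\star)\succ0$. For $x,y\in\mathcal U$,

$$|\mathcal T_x^{x_\star}\nabla f(x)-H\Delta(x)|\le L|\Delta(x)|^2,\qquad |\mathcal T_y^x\nabla f_k(y)-\nabla f_k(x)|\le L\operatorname{dist}(x,y). \tag{6}$$

The set $\mathcal U$ is small enough that, for some $c>0$,

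$$\langle\Delta(x),J(x)\nabla f(x)\rangle\ge c|\Delta(x)|^2,\qquad x\in\mathcal U. \tag{7}$$

By (18) below, the left side of (7) equals $\langle\Delta,H\Delta\rangle+O(|\Delta|^3)$. Hence (7) holds on every sufficiently small neighborhood. The source paper makes the same smallness requirement in order to absorb a cubic term (its Section C.1 and Lemma G.1).

**Assumption 3** (Oracle). Let $\mathcal F_{m,e}$ be the history before the calls at local step $e$ of round $m$, and let $\mathcal F_m=\mathcal F_{m,0}$. Given the history, a call by client $k$ at $x\in\mathcal U$ has mean $\nabla f_k(x)$, covariance $S_k(x)$, and a uniformly bounded moment of order $2+\delta$, where $\delta>0$. Simultaneous calls by different clients are conditionally uncorrelated. For $x,y\in\mathcal U$ and $A=\mathcal T_y^{x_\star}\mathcal T_x^y$,

$$|AS_k(x)A^*-S_k(x_\star)|\le L\{\operatorname{dist}(y,x_\star)+\operatorname{dist}(x,y)\}. \tag{8}$$

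Write $S=\sum_kp_k^2S_k(x_\star)$.

**Assumption 4** (Schedule). We have $\gamma_m\downarrow0$, and there is a positive sequence $q_m$ such that

$$\eta_m+\gamma_m^2=O(q_m),\qquad q_m=O(\gamma_m),\qquad q_{m+1}/q_m=1+o(\gamma_m), \tag{9}$$

$$\nu_T\to\nu\in(0,\infty),\qquad s_T\sum_{m=1}^T\gamma_m\to0, \tag{10}$$

$$s_T\left\{\frac{\sqrt{q_{T+1}}}{\gamma_T}+\sum_{m=2}^T\Big(\frac1{\gamma_m}-\frac1{\gamma_{m-1}}\Big)\sqrt{q_m}\right\}\to0. \tag{11}$$

Note that (10) forces $s_T\to0$.

Assumptions C.1–C.4 of the source paper, with its smallness requirement, imply Assumptions 1–4. In particular, its comparison sequence $q_m\asymp\eta_m+\gamma_m^{1+\min(\delta,1)}$ satisfies (9), and (10)–(11) are among its hypotheses. We do not assume its conditions (G2) and (28).

### 3.1 From the state rate to the sampling law

**Theorem 3.1** (Mean-square rate). *Under Assumptions 1–4, $\mathbb E|\Delta_m|^2=O(q_m)$.*

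**Theorem 3.2** (Main theorem). *Under Assumptions 1–4, with $\Sigma=\nu H^{-1}SH^{-1}$,*

$$\sqrt{t_T}\,\bar\Delta_T\xrightarrow{d}N(0,\Sigma),\qquad \sqrt{t_T}\;\mathbb E\,\big|\Delta(\widehat x_T)-\bar\Delta_T\big|\to0. \tag{12}$$

*Consequently, $\sqrt{t_T}\,R_{x_\star}^{-1}(\widehat x_T)\xrightarrow{d}N(0,\Sigma)$.*

With the source paper's choice of $q_m$, these statements give its Theorems 3.1, C.8 and 3.2. Since Assumption 4 does not involve $\delta$, they also cover more schedules.

**Corollary 3.3** (Power schedules). *Let $E_m=\max\{1,\lfloor c_Em^\beta\rfloor\}$ and $\gamma_m=c_\gamma m^{-\alpha}$, with $c_E,c_\gamma>0$, $0\le\beta<1$ and $(1+\beta)/2<\alpha<1$. Under Assumptions 1–3, for any $\delta>0$, we have $\mathbb E|\Delta_m|^2=O(\eta_m)$, and Theorem 3.2 holds with $\nu=(1-\beta^2)^{-1}$.*

For $\delta<1$, Corollary C.9 of the source paper additionally requires $\alpha(1-\delta)+\beta<1$. That leaves no admissible $\alpha$ for square-root intervals when $\delta\le1/3$.

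Dropping (G2) also enlarges the class of algorithms, because (G2) forces $J(x)-\mathcal T_x^{x_\star}=O(|\Delta(x)|^2)$. This fails on $\mathbb R$ for $R_x(w)=x+w+w^2$ and the identity transport, where $J=(1+2\Delta)^{-1}$.

### 3.2 Recursive averaging and feasible inference

The remaining results use the source paper's Assumptions C.5 and C.6, restated here. Neither is needed for the main theorem.

**Assumption 5** (Recursive average). The function $|\Delta|^2$ is convex along the retraction segments from $\widetilde x_{m-1}$ to $x_m$. Moreover, $s_T\sum_{m\le T}\bar q_m\to0$, where $\bar q_m=m^{-1}\sum_{j\le m}q_j$.

**Assumption 6** (Messages). Given $\mathcal F_m$, the $g_m^k$ are independent oracle calls at $x_m$. The $H_m^k$ are self-adjoint, with conditional mean $\nabla^2f_k(x_m)$ and uniformly bounded moments of order $1+\tau$ for some $\tau>0$. For both choices of $W_m$, the variables $W_m-\mathbb E(W_m\mid\mathcal F_m)$, transported to $x_\star$, are martingale differences.

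**Theorem 3.4** (Inference). *Let Assumptions 1–4 hold.*

*(i) Under Assumption 5, Theorem 3.2 holds with $\widetilde x_T$ in place of $\widehat x_T$.*

*(ii) Let $y_T=\widehat x_T$, or let $y_T=\widetilde x_T$ under Assumption 5. Under Assumption 6, the operators $\widehat H_T,\widehat S_T,\widehat\Sigma_T$, transported to $x_\star$, converge in probability to $H,S,\Sigma$.*

*(iii) If in addition $S\succ0$, then*

$$t_T\big\langle R_{y_T}^{-1}(x_\star),\widehat\Sigma_T^{-1}R_{y_T}^{-1}(x_\star)\big\rangle\xrightarrow{d}\chi^2_d, \tag{13}$$

*so the corresponding Wald regions have their nominal limiting coverage.*

## 4 Concluding Remarks

The refined state rate is a second-moment fact, and first-order accuracy of the retraction suffices for the limit law. In the proof of Theorem 3.2, the moment of order $2+\delta$ is used once, to check Lyapunov's condition. Like the source paper, we assume that the trajectory stays in a small basin. Entry into that basin is a separate question.

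## References

Anonymous. Local Riemannian stochastic gradient descent: Learning and uncertainty quantification. Submitted to the *International Conference on Learning Representations*, 2027.

B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics*, 36(1):299–303, 1965.

X. Chang, Q. Hu, and Y. Liu. Self-normalized inference from Riemannian stochastic gradient paths. arXiv:2611.01035, 2026.

A. Durmus, P. Jiménez, É. Moulines, S. Said, and H.-T. Wai. Convergence analysis of Riemannian stochastic approximation schemes. arXiv:2005.13284, 2020.

P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

Z. Huang, W. Huang, P. Jawanpuria, and B. Mishra. Riemannian federated learning via averaging gradient streams. In *International Conference on Learning Representations*, 2026. arXiv:2409.07223.

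X. Li, J. Liang, X. Chang, and Z. Zhang. Statistical estimation and online inference via Local SGD. In *Conference on Learning Theory*, PMLR 178:1613–1661, 2022. arXiv:2109.01326.

É. Moulines and F. Bach. Non-asymptotic analysis of stochastic approximation algorithms for machine learning. In *Advances in Neural Information Processing Systems 24*, 2011.

B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization*, 30(4):838–855, 1992.

D. Ruppert. Efficient estimators from a slowly convergent Robbins–Monro process. Technical Report 781, Cornell University, 1988.

N. Tripuraneni, N. Flammarion, F. Bach, and M. I. Jordan. Averaging stochastic gradient descent on Riemannian manifolds. In *Conference on Learning Theory*, PMLR 75:650–687, 2018.

# Appendix

The constant $C$ and the constants implicit in $O(\cdot)$ are deterministic. They do not depend on $m$, $e$, $T$ or the points of $\mathcal U$ involved. We write $\|X\|_2=(\mathbb E|X|^2)^{1/2}$.

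## A Geometric and probabilistic preliminaries

**Lemma A.1** (Taylor inequality for steps of any length). *Let $\varphi$ be a $C^2$ map from $\mathcal U$ to a Euclidean space. Let $x,y\in\mathcal U$ and $v=R_x^{-1}(y)$. For every $w\in T_x\mathcal M$ with $R_x(w)\in\mathcal U$,*

$$\operatorname{dist}(R_x(w),y)\le C|w-v|, \tag{14}$$

$$\big|\varphi(R_x(w))-\varphi(y)-D(\varphi\circ R_x)(v)[w-v]\big|\le C|w-v|^2. \tag{15}$$

*In particular, taking $y=x$ gives*

$$\varphi(R_x(w))=\varphi(x)+D\varphi(x)[w]+O(|w|^2). \tag{16}$$

*Proof.* The pairs $(x,v)$ form a compact subset of $T\mathcal M$. Near this set, $R$ and $\varphi\circ R$ are $C^2$, by Assumption 1 and the inverse function theorem. So there is $r>0$ such that the mean value inequality and Taylor's theorem give (14) and (15) uniformly for $|w-v|\le r$.

For $|w-v|>r$, compactness of $\mathcal U$ bounds the two left sides by $C$ and $C(1+|w-v|)$. This suffices because $1<|w-v|/r$. Finally, (16) uses $DR_x(0)=\mathrm{Id}$. ∎

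A $C^1$ map is Lipschitz on a compact set. Together with (14), this gives the first relation below, uniformly in $z\in\mathcal U$. The second follows because $J(x)$ and $\mathcal T_x^{x_\star}$ are $C^1$ in $x$ and both equal the identity at $x_\star$:

$$|R_z^{-1}(x)-R_z^{-1}(y)|\asymp\operatorname{dist}(x,y),\qquad |J(x)-\mathcal T_x^{x_\star}|\le C|\Delta(x)|. \tag{17}$$

Combining (17) with the first bound in (6), we obtain

$$|\nabla f(x)|\le C|\Delta(x)|,\qquad J(x)\nabla f(x)=H\Delta(x)+O(|\Delta(x)|^2). \tag{18}$$

The main proof cites one limit theorem. It is Corollary 3.1 of Hall & Heyde (1980), in Lyapunov form and combined with the Cramér–Wold device.

**Martingale CLT.** *For each $T$, let $(X_{T,j})_{j\le t_T}$ be square-integrable martingale differences in $\mathbb R^d$ for a fixed filtration $(\mathcal G_j)$. Suppose that $\sum_j\mathbb E|X_{T,j}|^{2+\delta}\to0$, and that $\sum_j\operatorname{Cov}(X_{T,j}\mid\mathcal G_{j-1})$ converges in probability to a deterministic $\Gamma$. Then $\sum_jX_{T,j}\xrightarrow{d}N(0,\Gamma)$.*

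## B Within-round drift and the mean-square rate

Apply (14) to each local step in (1). The triangle inequality gives

$$\big\|\operatorname{dist}(x^k_{m,e},x_m)\big\|_2\le C\eta_m\sum_{j<e}\|G^k_{m,j}\|_2\le C\gamma_m. \tag{19}$$

Define the pooled noise of one local step, and its average over the round, by

$$\xi_{m,e}=\sum_kp_k\mathcal T_{x^k_{m,e}}^{x_m}\big\{G^k_{m,e}-\nabla f_k(x^k_{m,e})\big\},\qquad N_m=\frac1{E_m}\sum_{e<E_m}\xi_{m,e}.$$

Given $\mathcal F_m$, the $\xi_{m,e}$ are martingale differences in $T_{x_m}\mathcal M$, hence orthogonal, and their second moments are bounded. The drift $B_m=U_m-\nabla f(x_m)-N_m$ is a convex combination of the vectors $\mathcal T_{x^k_{m,e}}^{x_m}\nabla f_k(x^k_{m,e})-\nabla f_k(x_m)$, which (6) and (19) control. Therefore

$$U_m=\nabla f(x_m)+N_m+B_m,\qquad \mathbb E(N_m\mid\mathcal F_m)=0,\qquad \|N_m\|_2^2\le \frac C{E_m},\qquad \|B_m\|_2\le C\gamma_m. \tag{20}$$

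Put $u_m=\mathbb E|\Delta_m|^2$, which is bounded because $\mathcal U$ is compact. By (18) and (20),

$$\mathbb E|U_m|^2\le C(u_m+E_m^{-1}+\gamma_m^2)=O(1). \tag{21}$$

*Proof of Theorem 3.1.* Apply (16) to the server step (2) with $\varphi=|\Delta|^2$:

$$|\Delta_{m+1}|^2\le|\Delta_m|^2-2\gamma_m\langle\Delta_m,J_mU_m\rangle+C\gamma_m^2|U_m|^2.$$

Insert (20) and take expectations. In the inner product, the gradient term is bounded below by (7), the noise term has mean zero, and Cauchy–Schwarz bounds the drift term. With (21), this gives

$$u_{m+1}\le(1-2c\gamma_m)u_m+C\gamma_m^2\sqrt{u_m}+C\gamma_m^2(u_m+E_m^{-1}+\gamma_m^2).$$

Now $C\gamma_m^2\sqrt{u_m}\le\frac c2\gamma_mu_m+C'\gamma_m^3$ and $\gamma_m^2/E_m=\gamma_m\eta_m$. By (9) and $\gamma_m\to0$, there are $C_1$ and $m_0$ such that, for $m\ge m_0$,

$$u_{m+1}\le(1-c\gamma_m)u_m+C_1\gamma_mq_m,\qquad c\gamma_m\le1,\qquad (1-\tfrac c2\gamma_m)q_m\le q_{m+1}.$$

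Let $M=\max\{u_{m_0}/q_{m_0},\,2C_1/c\}$. If $u_m\le Mq_m$, then $u_{m+1}\le M(1-\frac c2\gamma_m)q_m\le Mq_{m+1}$. Induction completes the proof. ∎

## C Proof of the Polyak–Ruppert and fixed-anchor limits

*Proof of Theorem 3.2.* By Theorem 3.1 and (9), $u_m\le Cq_m\le C'\gamma_m$.

**Step 1: reduction to a martingale.** Apply (16) to the server step with $\varphi=\Delta$, divide by $\gamma_m$, and use (18) and (20):

$$H\Delta_m=\frac{\Delta_m-\Delta_{m+1}}{\gamma_m}-J_mN_m+O\big(|\Delta_m|^2+|B_m|+\gamma_m|U_m|^2\big).$$

Sum over $m\le T$ and multiply by $s_T$. The last term has expected norm $O(\gamma_m)$, so its contribution vanishes in $L^1$ by (10). For the first term on the right, summation by parts gives

$$\sum_{m=1}^T\frac{\Delta_m-\Delta_{m+1}}{\gamma_m}=\frac{\Delta_1}{\gamma_1}-\frac{\Delta_{T+1}}{\gamma_T}+\sum_{m=2}^T\Big(\frac1{\gamma_m}-\frac1{\gamma_{m-1}}\Big)\Delta_m.$$

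Since $\mathbb E|\Delta_m|\le C\sqrt{q_m}$ and $s_T\to0$, this contribution vanishes in $L^1$ by (11). Thus

$$\sqrt{t_T}\,H\bar\Delta_T=-\sum_{m=1}^T\sum_{e<E_m}\frac{s_T}{E_m}J_m\xi_{m,e}+o_{\mathbb P}(1). \tag{22}$$

**Step 2: the martingale limit.** Order the $t_T$ summands in (22) lexicographically. They are martingale differences, because $J_m$ is known at the start of round $m$. By Assumption 3, their Lyapunov sum is at most

$$C\sum_{m=1}^TE_m\Big(\frac{s_T}{E_m}\Big)^{2+\delta}\le Cs_T^\delta\,\nu_T\to0.$$

Let $\Gamma_{m,e}=\operatorname{Cov}(J_m\xi_{m,e}\mid\mathcal F_{m,e})$. By (17), replacing $J_m$ with $\mathcal T_{x_m}^{x_\star}$ changes this covariance by $O(|\Delta_m|)$. Since the clients are uncorrelated, the resulting covariance is

$$\sum_kp_k^2A_kS_k(x^k_{m,e})A_k^*,\qquad A_k=\mathcal T_{x_m}^{x_\star}\mathcal T_{x^k_{m,e}}^{x_m}.$$

Hence (8) and (19) give $\mathbb E|\Gamma_{m,e}-S|\le C(\sqrt{u_m}+\gamma_m)\le C'\sqrt{\gamma_m}$. By Cauchy–Schwarz, $E_m\ge1$ and (10),

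$$\mathbb E\bigg|\sum_{m=1}^T\sum_{e<E_m}\frac{s_T^2}{E_m^2}\Gamma_{m,e}-\nu_TS\bigg|\le Cs_T^2\sum_{m=1}^T\frac{\sqrt{\gamma_m}}{E_m}\le C\Big(\nu_T\,s_T^2\sum_{m=1}^T\gamma_m\Big)^{1/2}\to0.$$

The martingale CLT shows that the sum in (22) converges in law to $N(0,\nu S)$. Multiplying by $-H^{-1}$ proves the first part of (12).

**Step 3: the anchor.** Apply (15) with $\varphi=\Delta$, $x=a$ and $y=x_\star$. Writing $v=R_a^{-1}(x_\star)$ and $\Lambda=D(\Delta\circ R_a)(v)$, the choices $w=v_m$ and $w=\bar v_T$ give

$$\Delta_m=\Lambda(v_m-v)+O(|v_m-v|^2),\qquad \Delta(\widehat x_T)=\Lambda(\bar v_T-v)+O(|\bar v_T-v|^2).$$

Average the first relation over $b\le m\le T$ and subtract it from the second. The linear terms cancel. Jensen's inequality and (17) then yield, on every path and for any anchor in $\mathcal U$,

$$\bigg|\Delta(\widehat x_T)-\frac1{n_T}\sum_{m=b}^T\Delta_m\bigg|\le\frac C{n_T}\sum_{m=b}^T|v_m-v|^2\le\frac{C'}{n_T}\sum_{m=b}^T|\Delta_m|^2.$$

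Since $\Delta$ is bounded and $b$ is fixed, the average $n_T^{-1}\sum_{m=b}^T\Delta_m$ differs from $\bar\Delta_T$ by $O(1/T)$. Therefore

$$\sqrt{t_T}\;\mathbb E\,|\Delta(\widehat x_T)-\bar\Delta_T|\le Cs_T\Big(1+\sum_{m=1}^T\gamma_m\Big)\to0.$$

This is the second part of (12). The last assertion follows from Slutsky's theorem. ∎

## D Proofs for schedules and inference

*Proof of Corollary 3.3.* Since $\alpha>(1+\beta)/2>\beta$, we have $\gamma_m^2=O(\eta_m)$. Take $q_m=m^{-\alpha-\beta}\asymp\eta_m$. Then (9) holds, because $q_{m+1}/q_m=1+O(1/m)$ and $\alpha<1$.

Integral comparison gives

$$s_T\asymp T^{(\beta-1)/2},\qquad \nu_T\to\frac1{1-\beta^2},\qquad s_T\sum_{m\le T}\gamma_m\asymp T^{(1+\beta)/2-\alpha}\to0.$$

Finally, $\gamma_m^{-1}-\gamma_{m-1}^{-1}=O(m^{\alpha-1})$, so the expression in braces in (11) is $O(T^{(\alpha-\beta)/2})$. Its product with $s_T$ is $O(T^{(\alpha-1)/2})\to0$. Thus Assumption 4 holds. ∎

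The next proof follows the outlines of Tripuraneni et al. (2018) for part (i) and of the source paper for parts (ii) and (iii). Lemma A.1 supplies all the expansions.

*Proof of Theorem 3.4.* **(i)** Write $\widetilde\Delta_m=\Delta(\widetilde x_m)$. Convexity and induction give $|\widetilde\Delta_m|^2\le n_m^{-1}\sum_{j=b}^m|\Delta_j|^2$, so $\mathbb E|\widetilde\Delta_m|^2\le C\bar q_m$.

Let $w=R^{-1}_{\widetilde x_{m-1}}(x_m)$. By (17), $|w|\le C(|\Delta_m|+|\widetilde\Delta_{m-1}|)$. Apply (16) with $\varphi=\Delta$ at $\widetilde x_{m-1}$ to both $w$ and $w/n_m$, and eliminate the linear term:

$$n_m\widetilde\Delta_m-n_{m-1}\widetilde\Delta_{m-1}=\Delta_m+O\big(|\Delta_m|^2+|\widetilde\Delta_{m-1}|^2\big).$$

Sum over $b<m\le T$ and treat the burn-in as in Step 3 of Appendix C. This gives

$$\sqrt{t_T}\;\mathbb E|\widetilde\Delta_T-\bar\Delta_T|\le Cs_T\Big\{1+\sum_{m\le T}(\gamma_m+\bar q_m)\Big\}\to0.$$

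**(ii)** We treat both choices of $W_m$ together. The operators $W_m^\star=\mathcal T_{x_m}^{x_\star}W_m\mathcal T_{x_\star}^{x_m}$ are bounded in $L^p$ for $p=\min\{1+\tau,1+\delta/2,2\}>1$. We have $\mathbb E(W_m^\star\mid\mathcal F_m)=\Psi(x_m)$, where $\Psi(x)$ is the transport to $x_\star$ of

$$\nabla^2f(x)\qquad\text{or}\qquad\nabla f(x)\otimes\nabla f(x)+\sum_kp_k^2S_k(x).$$

By Assumption 2 and (8), $\Psi$ is bounded and continuous at $x_\star$, where it equals $H$ or $S$. Theorem 3.1 therefore gives $\Psi(x_m)\to\Psi(x_\star)$ in $L^1$.

For real martingale differences $D_m$ and $1\le p\le2$, von Bahr & Esseen (1965) prove $\mathbb E|\sum_mD_m|^p\le2\sum_m\mathbb E|D_m|^p$. Applying this to the entries of $W_m^\star-\Psi(x_m)$ shows that their average has $p$th moment $O(n_T^{1-p})$. Hence

$$\frac1{n_T}\sum_{m=b}^TW_m^\star\xrightarrow{\mathbb P}\Psi(x_\star).$$

The transport of (5) to $x_\star$ differs from this average by at most

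$$2\sup_{x\in\mathcal U}\big|\mathcal T_{y_T}^{x_\star}\mathcal T_x^{y_T}-\mathcal T_x^{x_\star}\big|\cdot\frac1{n_T}\sum_{m=b}^T|W_m|.$$

The supremum is $o_{\mathbb P}(1)$ by uniform continuity and consistency of $y_T$, and the second factor is $O_{\mathbb P}(1)$. This proves the claims for $\widehat H_T$ and $\widehat S_T$. Since $\widehat\nu_T=(T/n_T)^2\{\nu_T+O(s_T^2)\}\to\nu$ and $H$ is invertible, the continuous mapping theorem gives the claim for $\widehat\Sigma_T$.

**(iii)** Let $w=R_{y_T}^{-1}(x_\star)$, so that $|w|\le C|\Delta(y_T)|$ by (17). By (16), $0=\Delta(y_T)+J(y_T)w+O(|w|^2)$. Using (17) again,

$$\mathcal T_{y_T}^{x_\star}w=-\Delta(y_T)+O(|\Delta(y_T)|^2).$$

Hence $\sqrt{t_T}\,\mathcal T_{y_T}^{x_\star}w\xrightarrow{d}N(0,\Sigma)$. Isometry of the transport, part (ii) and Slutsky's theorem give (13). ∎
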